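# A SCALAR MODEL FOR BLOCK GMRES ON DIAGONALIZABLE SYSTEMS WITH RANDOM RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependence of Block GMRES on the number $p$ of right-hand sides is analyzed for diagonalizable matrices of order $n$ and random right-hand sides, in exact arithmetic and without restarts. A deterministic quantity $\rho_m(s)$ is introduced. It is the worst residual norm after $m$ steps of single-vector GMRES on the diagonalized system, subject to the condition that no row of the orthonormal Simpler GMRES basis has squared norm above $1/s$. With high probability, the block residual norm lies between $\rho_m((1+\delta)p)$ and $\rho_m(p/(1+\delta))$, up to a factor that is quasi-polynomial in $n$ for fixed $\delta>0$, Gaussian data and polynomially conditioned eigenvectors. The eigenvalues may be complex, multiple or arbitrarily clustered. For normal matrices, complex Gaussian data and $p$ above a multiple of $\log^3 n$, the factor for each column is independent of $n$. An example shows that $\delta$ cannot be dropped. For separated eigenvalues, an explicit estimate with polynomial factors is also obtained.

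**Key words.** linear systems, block methods, GMRES, Simpler GMRES, matrix-valued polynomials, random right-hand sides

**AMS subject classifications.** 65F10, 60B20

## 1. Introduction.

Block GMRES [16] treats $p$ linear systems

$$AX=B$$

together. Here $A\in\mathbb C^{n\times n}$ is nonsingular, $B\in\mathbb C^{n\times p}$, $n\ge2$ and $p\le n$. Let $R_0=B-AX_0$, and let $K_m(A,R_0)$ be spanned by the columns of $R_0,\dots,A^{m-1}R_0$. The residual $R_m$ is the orthogonal projection of $R_0$ onto the complement of $AK_m(A,R_0)$. The Simpler Block GMRES of Liu and Zhong [10], which extends the method of Walker and Zhou [17], computes this projection from an orthonormal basis of $AK_m(A,R_0)$.

For a polynomial $f(z)=\sum_k z^kf_k$ with vector or matrix coefficients, put $f(A)\circ R_0=\sum_kA^kR_0f_k$. Then $R_m=\Phi_m(A)\circ R_0$, where $\Phi_m$ is a $p\times p$ polynomial of degree at most $m$ with $\Phi_m(0)=I$. For every $y\in\mathbb C^p$,

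$$\|R_my\|=\min\{\|f(A)\circ R_0\|:\ \deg f\le m,\ f(0)=y\}.\tag{1.1}$$

As noted in [10], the method is expected to need fewer iterations when $p$ grows. The question addressed here is how much is gained for a given spectrum.

For $p=1$, the standard tool is the scalar approximation problem

$$E_m=\min_{\deg\psi\le m,\ \psi(0)=1}\ \max_i|\psi(\lambda_i)|\tag{1.2}$$

on the eigenvalues of $A$. It bounds the relative residual up to the condition number of the eigenvectors [12], and it is attained for normal matrices [7, 8]. However, it does not involve $p$.

Simoncini and Gallopoulos [14] analyzed Block GMRES through matrix-valued polynomials. Kubínová and Soodhalter [9] showed that eigenvalues alone do not determine its convergence when $A$ and $R_0$ are unrestricted. For positive definite matrices, O'Leary [11] proved an upper bound in which the $p-1$ smallest eigenvalues do not affect the rate. Schaerer, Szyld and Torres [13] gave a posteriori bounds, and Chen, Huber, Lin and Zaid [4] compared randomized block CG with deflation preconditioners. Gap-dependent estimates for random block Krylov spaces appear in [3]; see also [18] for clustered eigenvalues in the Lanczos method. We know of no earlier a priori estimate of the block residual from both sides that applies to every spectrum.

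We give such an estimate for diagonalizable $A$ and random $R_0$. With a scalar extremal quantity $\rho_m(s)$ that depends only on the eigenvalues, it reads

$$L^{-1}\rho_m\big((1+\delta)p\big)\ \le\ \|R_m\|\ \le\ L\,\rho_m\big(p/(1+\delta)\big).\tag{1.3}$$

The factor $L$ does not depend on $m$, on the eigenvalues, or on their gaps. For Gaussian $R_0$, polynomially conditioned eigenvectors, and fixed $\delta$ and failure probability, $\log L=O(\log^2n)$. The logarithm of the residual itself can be of order $n$ or more.

The quantity $\rho_m(s)$ is constructed in Section 2. Section 3 proves (1.3), together with a version for normal matrices and large blocks whose constants are independent of $n$. Separated eigenvalues are treated in Section 4, and three examples are worked out in Section 5.

Throughout, arithmetic is exact, there are no restarts, and $1\le m\le n$. The Euclidean and spectral norms are written $\|\cdot\|$, and $e_i$ is a coordinate vector. The letter $C$ stands for absolute constants. We assume

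$$A=V\Lambda V^{-1},\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \|V\|=1,\qquad \kappa_V=\|V^{-1}\|.$$

The rows of $G=V^{-1}R_0$ are denoted by $g_i^T$. The $i$th entry of $V^{-1}(f(A)\circ R_0)$ is then $g_i^Tf(\lambda_i)$.

## 2. The scalar model.

Let $\mathcal Q_m$ be the space of scalar polynomials of degree at most $m$ that vanish at $0$. For $w\in[0,1]^n$, put $W=\operatorname{diag}(w)$ and $\|q\|_w^2=\sum_iw_i|q(\lambda_i)|^2$. Define

$$\omega_m(w)=\min_{q\in\mathcal Q_m}\|1+q\|_w,\qquad \chi_i(w)=\min\{\|q\|_w^2:\ q\in\mathcal Q_m,\ q(\lambda_i)=1\}.$$

Thus $\omega_m(w)$ is the residual norm after $m$ steps of GMRES for $\Lambda$ and the vector $b=(\sqrt{w_i})_i$. For real $s>0$, call $w$ *admissible* if $sw_i\le\chi_i(w)$ for all $i$, and set

$$\rho_m(s)=\sup\{\omega_m(w):\ w\in[0,1]^n\text{ admissible}\}.\tag{2.1}$$

The constraint has a direct meaning. If $\omega_m(w)>0$, then $w$ is positive on more than $m$ distinct eigenvalues, so $\mathcal Q_m$ has a $w$-orthonormal basis $q_1,\dots,q_m$. The matrix

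$$U=\big(\sqrt{w_i}\,q_k(\lambda_i)\big)_{i,k}\in\mathbb C^{n\times m}\tag{2.2}$$

is an orthonormal basis of $\Lambda K_m(\Lambda,b)$, such as the one built by Simpler GMRES. By the Cauchy–Schwarz inequality, $1/\chi_i(w)=\sum_k|q_k(\lambda_i)|^2$. The rows $u_i^T$ of $U$ therefore satisfy

$$\|u_i\|^2=w_i/\chi_i(w).\tag{2.3}$$

Admissibility says that $\|u_i\|^2\le1/s$: the squared cosine between each eigenvector $e_i$ and the space $\Lambda K_m(\Lambda,b)$ is at most $1/s$. There is no constraint for $s\le1$, and $\rho_m(s)$ is nonincreasing in $s$.

The supremum can be found by a monotone iteration.

**ALGORITHM 2.1** (Scalar model).

(i) *Given $m$ and $s$, set $w=(1,\dots,1)$.*

(ii) *Iterate: replace $w$ by $\mathcal T(w)$, where $\mathcal T(w)_i=\min\{1,\chi_i(w)/s\}$.*

(iii) *Return $\omega_m(w^*)$, where $w^*$ is the limit of the iterates.*

**LEMMA 2.2.** *The iterates decrease to an admissible fixed point $w^*$, and every admissible $w$ satisfies $w\le w^*$. Hence $\rho_m(s)=\omega_m(w^*)$.*

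*Proof.* Each of $\chi_i$ and $\omega_m^2$ is an infimum of nondecreasing linear functions. It is therefore nondecreasing, upper semicontinuous, and continuous along decreasing sequences. So the iterates decrease to a fixed point. Admissibility is equivalent to $w\le\mathcal T(w)$. By induction, every admissible $w$ lies below every iterate. □

Some entries of $w^*$ may vanish. The next lemma avoids this degeneracy.

**LEMMA 2.3.** *For every $\zeta>0$ there are $w\in(0,1]^n$ and a basis $q_1,\dots,q_m$ of $\mathcal Q_m$ such that $\omega_m(w)\le\rho_m(s)+\zeta$ and the matrix (2.2) satisfies*

$$\|U\|\le1,\qquad \|u_i\|^2\le1/s\ \text{ for all }i,\qquad \|u_i\|^2=1/s\ \text{ if }w_i<1.$$

*Proof.* Let $K=(\lambda_i^k)_{i\le n,\,1\le k\le m}$ and $H_t=tI+K^*WK$, where $t>0$. Replace $\chi_i$ in Algorithm 2.1 by

$$\chi_i^t(w)=\min\{a^*H_ta:\ (Ka)_i=1\}=1/(KH_t^{-1}K^*)_{ii}>0.$$

As before, the iteration has a fixed point $w^t$, which is now positive. For this weight, $U=W^{1/2}KH_t^{-1/2}$ has norm at most one and $\|u_i\|^2=w_i^t/\chi_i^t(w^t)$. This gives the stated properties of the rows.

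Let $w^0$ be a limit point of $w^t$ as $t\to0$. Passing to the limit in $sw_i^t\le a^*H_ta$, for each fixed $a$ with $(Ka)_i=1$, shows that $w^0$ is admissible. By upper semicontinuity, $\omega_m(w^t)\le\rho_m(s)+\zeta$ for some $t$. □

**REMARK 2.4.** Reducing row weights until all leverage scores are small is a technique of Cohen et al. [5]. The constraint in (2.1) is also analogous to the upper constraint in the energy problem by which Beckermann and Kuijlaars [2] describe single-vector CG asymptotically.

## 3. A comparison of the model with Block GMRES.

Fix $0<\delta\le1$ and $0<\eta<1$. We make the following assumption.

**(R)** The real parts of the entries of $R_0$ are independent of each other and of the imaginary parts, and have densities bounded by $1$. The number $\mu\ge1$ satisfies $\Pr(\|R_0\|>\mu)\le\eta/2$.

Standard real and complex Gaussian matrices satisfy (R) with $\mu=n\sqrt{2/\eta}$. After scaling, any fixed block with a small Gaussian perturbation also satisfies (R), with a larger $\mu$. Put

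$$\eta_0=\frac{\eta}{6n},\qquad D=\frac{128n^{12}}{\eta_0},\qquad\beta=\kappa_V\mu,$$

$$\Gamma=\frac{64n^5D^2\beta^2}{\delta},\qquad N=\Big\lceil\frac{3\log n}{\delta}\Big\rceil,\qquad\theta_*=\Gamma^{-N-1}.$$

Then $(1+\delta/2)^N>n$. No attempt is made to optimize the powers of $n$.

For a deterministic $n\times k$ matrix $U$ with rows $u_i^T$ and $k\le n$, define

$$M_U:\mathbb C^{k\times p}\to\mathbb C^n,\qquad (M_UY)_i=u_i^TYg_i.$$

The domain carries the Frobenius norm. If $\|U\|\le1$ and $\|R_0\|\le\mu$, then $\|M_U\|\le\beta$.

This map describes the block residuals. Let $U$ have the form (2.2) for some basis of $\mathcal Q_m$. Let $\varphi\in1+\mathcal Q_m$ attain $\omega_m(w)$, and put $r_i=\sqrt{w_i}\varphi(\lambda_i)$. The polynomials in (1.1) are exactly those of the form $f=\varphi y+Y^T(q_1,\dots,q_m)^T$, and

$$W^{1/2}V^{-1}(f(A)\circ R_0)=\operatorname{diag}(r)Gy+M_UY.\tag{3.1}$$

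The map $M_U$ sees only one combination of the entries of each row $u_i^TY$. The first lemma bounds the whole row.

**LEMMA 3.1.** *Let $Z:\mathbb C^{k\times p}\to\mathbb C^\ell$ be a deterministic linear map with $0\le\ell\le n^2$, and let $MY=(M_UY,ZY)$. Let $\Pi$ be the orthogonal projector onto the complement of the range of $M$, and put $\pi_j=\Pi_{jj}$. With probability at least $1-\eta_0$,*

$$\sqrt{\pi_i}\,\|u_i^TY\|\le D\sum_{j=1}^{n+\ell}\sqrt{\pi_j}\,|(MY)_j|\qquad\text{for all }Y\text{ and all }i\le n.\tag{3.2}$$

*Proof.* Let $t$ be the real part of the entry of $R_0$ in position $\alpha$, and condition on all other variables. Then $M=M^0+tM_\alpha$, where $M_\alpha$ is deterministic. Apart from finitely many $t$, a fixed set of at most $n^2$ columns of $M$ is a basis of its range. Each $\Pi_{ij}$ is therefore a rational function of the real variable $t$, with numerator and denominator of degree at most $2n^2$.

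Unless this function vanishes identically, it has at most $4n^2$ zeros and poles. At distance at least $h$ from them, its logarithmic derivative is at most $4n^2/h$ in modulus. In either case,

$$|\partial_\alpha\Pi_{ij}|\le(4n^2/h)\,|\Pi_{ij}|.\tag{3.3}$$

There are at most $4n^4$ pairs $(i,j)$ and $n^2$ positions $\alpha$. By (R), all the inequalities (3.3) hold except with probability $32n^8h$. Take $h=\eta_0/(32n^8)$.

Differentiating $\Pi M=0$ gives $\Pi M_\alpha=-(\partial_\alpha\Pi)M$. For a unit vector $y\in\mathbb C^p$, the matrix $\Delta=Ve_iy^T$ has entries of modulus at most one. Since $M_U$ is complex linear in $R_0$,

$$\sum_\alpha\Delta_\alpha M_\alpha Y=(u_i^TYy)\,e_i.$$

Apply $\Pi$ and take the $i$th entry. Since $4n^4/h=D$, we obtain

$$\pi_i|u_i^TYy|\le D\sum_j|\Pi_{ij}|\,|(MY)_j|.$$

Now use $|\Pi_{ij}|\le\sqrt{\pi_i\pi_j}$ and maximize over $y$. □

The next two lemmas may be viewed as quantitative counterparts of Edmonds' packing and covering theorems for matroids [6]. In both, (3.2) forces the level sets of the numbers $\pi_i$ to grow geometrically.

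**LEMMA 3.2.** *Suppose that $U^*U=I$ and $\|u_i\|^2\le1/((1+\delta)p)$ for all $i$. Take $M=M_U$. Outside an event of probability at most $\eta_0$, the condition $\|R_0\|\le\mu$ implies $\pi_i>\theta_*$ for all $i$.*

*Proof.* Assume (3.2), and let $S(\theta)=\{i:\pi_i\le\theta\}$. We claim that

$$|S(\Gamma\theta)|\ge(1+\delta/2)|S(\theta)|\qquad\text{for }0<\theta\le1/(4n).\tag{3.4}$$

Suppose that $S(\theta)$ is nonempty. If $a\in\mathbb C^n$ is supported on $S(\theta)$, then $\|\Pi a\|\le\sqrt{n\theta}\|a\|\le\|a\|/2$. Choose $Y$, linearly in $a$, with $MY=a-\Pi a$. Then $\|a\|\le2\beta\|Y\|_F$, so these $Y$ form a space of dimension $|S(\theta)|$. On this space,

$$\sum_j\sqrt{\pi_j}|(MY)_j|\le\sqrt{n\theta}\|a\|+\sqrt n\|\Pi a\|\le4n\beta\sqrt\theta\,\|Y\|_F.$$

Put $H=U^*\operatorname{diag}(\pi_i)U$. Squaring (3.2) and summing over $i$ gives

$$\operatorname{tr}(Y^*HY)\le16n^3D^2\beta^2\theta\|Y\|_F^2\le(\delta\Gamma\theta/4)\|Y\|_F^2.$$

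The quadratic form on the left has the eigenvalues of $H$, each repeated $p$ times. Hence $H$ has $d\ge|S(\theta)|/p$ eigenvalues not exceeding $\delta\Gamma\theta/4$.

Let $Q$ contain corresponding orthonormal eigenvectors, and put $t_i=\|u_i^TQ\|^2$. Then

$$\sum_it_i=d,\qquad\sum_i\pi_it_i\le\frac{d\delta\Gamma\theta}4,\qquad t_i\le\frac1{(1+\delta)p}.$$

The indices outside $S(\Gamma\theta)$ contribute at most $\delta d/4$ to the first sum. Therefore $|S(\Gamma\theta)|\ge(1+\delta)(1-\delta/4)pd$, which implies (3.4).

If $S(\theta_*)$ were nonempty, $N$ applications of (3.4) would produce more than $n$ indices. □

**LEMMA 3.3.** *Suppose that $\|U\|\le1$ and $\|u_i\|^2\ge(1+\delta)/p$ for all $i$ in a deterministic set $S$. Outside an event of probability at most $\eta_0$, the condition $\|R_0\|\le\mu$ implies the following. For every $x\in\mathbb C^n$ there is a $Y$ with*

$$(M_UY)_i=x_i\quad(i\in S),\qquad\|Y\|_F\le\theta_*^{-1/2}\|x\|.$$

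*Proof.* Replace the rows of $U$ outside $S$ by zero, and assume (3.2) for $ZY=\sqrt{\theta_*}\operatorname{vec}(Y)$. Let $M_S$ consist of the rows of $M_U$ in $S$. The principal submatrix of $\Pi$ on $S$ is

$$\theta_*(\theta_*I+M_SM_S^*)^{-1}.$$

If the conclusion fails, $M_SM_S^*$ has an eigenvalue below $\theta_*$, and this submatrix has trace at least $1/2$. With $F(\theta)=\{i\in S:\pi_i\ge\theta\}$, the set $F(1/\Gamma)$ is then nonempty.

Let $F(\theta)$ be nonempty and $\theta/\Gamma\ge\theta_*$. Consider all $Y$ such that $(M_UY)_j=0$ for $j\in F(\theta/\Gamma)$. They form a space of codimension at most $|F(\theta/\Gamma)|$. On it, the sum in (3.2) is at most

$$\big(\beta\sqrt{n\theta/\Gamma}+n\sqrt{\theta_*}\big)\|Y\|_F\le2n\beta\sqrt{\theta/\Gamma}\,\|Y\|_F.$$

Consequently,

$$\sum_{i\in F(\theta)}\|u_i^TY\|^2\le\frac{4n^3D^2\beta^2}{\Gamma}\|Y\|_F^2=\frac{\delta}{16n^2}\|Y\|_F^2.$$

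Regard the left side as a quadratic form on all of $\mathbb C^{k\times p}$. It has at most $n^2$ eigenvalues, none above $1$. At most $|F(\theta/\Gamma)|$ of them exceed $\delta/(16n^2)$. Its trace is $p\sum_{i\in F(\theta)}\|u_i\|^2\ge(1+\delta)|F(\theta)|$. Thus

$$|F(\theta/\Gamma)|\ge(1+\delta)|F(\theta)|-\delta/16\ge(1+\delta/2)|F(\theta)|.$$

Applying this $N$ times from $\theta=1/\Gamma$ gives a contradiction. □

The main result now follows.

**THEOREM 3.4.** *Let $A$ be nonsingular and diagonalizable, let $R_0$ satisfy (R), and let $0<\delta\le1$. With probability at least $1-\eta$,*

$$L^{-1}\rho_m\big((1+\delta)p\big)\le\|R_m\|\le L\,\rho_m\big(p/(1+\delta)\big)\qquad(1\le m\le n),$$

*where*

$$L=\Gamma^{(N+3)/2}\le\Big(\frac{n\kappa_V\mu}{\delta\eta}\Big)^{C\delta^{-1}\log n}.$$

*Proof.* We work on the event $\|R_0\|\le\mu$ and fix $m$.

*Upper bound.* Take $w$ and $U$ from Lemma 2.3 with $s=p/(1+\delta)$, and apply Lemma 3.3 to $S=\{i:w_i<1\}$. For a unit vector $y$, the vector $x=\operatorname{diag}(r)Gy$ has norm at most $\beta\omega_m(w)$. Choose $Y$ with $\|Y\|_F\le\theta_*^{-1/2}\|x\|$ such that $x+M_UY$ vanishes on $S$.

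The weights are positive on $S$ and equal to one elsewhere. For this $Y$, the factor $W^{1/2}$ in (3.1) can therefore be omitted. By (1.1),

$$\|R_m\|\le\beta(1+\beta\theta_*^{-1/2})\,\omega_m(w)\le L(\rho_m(s)+\zeta).$$

For every $\zeta>0$, the resulting bound fails with probability at most $\eta_0$. By continuity of probability, the same is true for $\zeta=0$.

*Lower bound.* Let $s=(1+\delta)p$, and assume $\rho=\rho_m(s)>0$. Take $w=w^*$ and the orthonormal matrix (2.2). By (2.3), Lemma 3.2 applies, so the projector $\Pi$ belonging to $M_U$ has $\pi_i>\theta_*$ for all $i$. Put

$$T=\rho^{-1}\operatorname{diag}(r)G,\qquad\varepsilon=\frac{\sqrt{\theta_*}}{4nD}.$$

By (3.1), $\Pi W^{1/2}V^{-1}R_m=\rho\,\Pi T$. It suffices to prove $\|\Pi T\|>\varepsilon$, since then $\|R_m\|\ge\rho\varepsilon/\kappa_V\ge\rho/L$.

The matrix $\hat U=(U,r/\rho)$ has orthonormal columns. Let $\hat Y$ be obtained by appending a row $y^T$ to $Y$, and apply Lemma 3.1 to

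$$\hat M\hat Y=(M_{\hat U}\hat Y,\ \varepsilon y)=(M_UY+Ty,\ \varepsilon y).$$

Denote the diagonal entries of the corresponding projector by $\hat\pi_i$.

Suppose that $\|\Pi T\|\le\varepsilon$. The vector $(\Pi e_i,-\varepsilon^{-1}T^*\Pi e_i)$ is orthogonal to the range of $\hat M$. Its $i$th entry is $\pi_i$, and its squared norm is at most $2\pi_i$. Hence $\hat\pi_i\ge\pi_i/2>\theta_*/2$ for $i\le n$.

Take a unit vector $y$, and choose $Y$ with $M_UY+Ty=\Pi Ty$. Then $\|\hat M\hat Y\|\le\sqrt2\,\varepsilon$, so the sum in (3.2) is at most $2\sqrt n\,\varepsilon$. Squaring (3.2) and summing over $i$ gives

$$\frac{\theta_*}2\le\frac{\theta_*}2\|\hat Y\|_F^2\le4n^2D^2\varepsilon^2=\frac{\theta_*}4,$$

a contradiction.

Three exceptional events were used for each $m$. The total failure probability is at most $\eta/2+3n\eta_0=\eta$. □

For normal matrices and larger blocks, the factor $L$ can be replaced by a constant. We use the following result of Bandeira, Boedihardjo and van Handel [1, Sections 2 and 3]. Let $M$ be a centered $d\times d'$ matrix with jointly Gaussian entries, and put

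$$\sigma^2=\max\{\|\mathbb EMM^*\|,\|\mathbb EM^*M\|\},\qquad v^2=\|\mathbb E\operatorname{vec}(M)\operatorname{vec}(M)^*\|.$$

For $t\ge0$, let $\xi=C\big(\sqrt{v\sigma}\log^{3/4}(d+d')+vt\big)$. With probability at least $1-2e^{-t^2}$,

$$\begin{aligned}\lambda_{\min}(MM^*)^{1/2}&\ge\lambda_{\min}(\mathbb EMM^*)^{1/2}-\|\mathbb EM^*M\|^{1/2}-\xi,\\ \|M\|&\le\|\mathbb EMM^*\|^{1/2}+\|\mathbb EM^*M\|^{1/2}+\xi.\end{aligned}\tag{3.5}$$

**THEOREM 3.5.** *Let $A$ be nonsingular and normal, and let $R_0$ have independent standard complex Gaussian entries. Suppose that $p\ge C\delta^{-4}\eta^{-2}\log^3n$. For each $m$ and each column index $l$, with probability at least $1-\eta$,*

$$\frac{\delta\sqrt\eta}{C}\,\rho_m\big((1+\delta)p\big)\le\|R_me_l\|\le\frac{C}{\delta\sqrt\eta}\,\rho_m\big(p/(1+\delta)\big).$$

*Proof.* Take $V$ unitary and $l=1$. Then $G$ is standard complex Gaussian. In terms of its columns,

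$$M_U=\big(\operatorname{diag}(g^{(1)})U,\dots,\operatorname{diag}(g^{(p)})U\big).$$

Hence $\mathbb EM_UM_U^*=p\operatorname{diag}(\|u_i\|^2)$, $\mathbb EM_U^*M_U=I_p\otimes U^*U$ and $v^2=\max_i\|u_i\|^2$. Below, (3.5) is used at most $n+3$ times, always with $\sigma^2\le2$ and $v^2\le2/p$. The assumption on $p$ allows us to take $\xi+1/p\le\delta/8$ with total failure probability at most $\eta/4$.

For the upper bound, take $U$ and $S$ as in the upper bound of Theorem 3.4. By (3.5), $\|M_U\|\le3$ and, if $S$ is nonempty,

$$\lambda_{\min}(M_SM_S^*)^{1/2}\ge\sqrt{1+\delta}-1-\xi\ge\delta/8.$$

The same correction as before gives $\|R_me_1\|\le(1+24/\delta)\|\operatorname{diag}(r)g^{(1)}\|$. The last norm has mean square $\omega_m(w)^2$. Apply Markov's inequality with failure probability $\eta/4$, and let $\zeta\to0$.

For the lower bound, take $s$, $\rho$ and $U$ as in the lower bound of Theorem 3.4. Again $\|M_U\|\le3$. Let $M_{-i}$ be $M_U$ without its $i$th row $x_i$. Applying (3.5) to $M_{-i}^*$ gives, for all $i$,

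$$\lambda_{\min}(M_{-i}^*M_{-i})^{1/2}\ge\sqrt{1-1/s}-(1+\delta)^{-1/2}-\xi\ge\delta/8.$$

It follows that $\sigma_{\min}(M_U)\ge\delta/8$ and

$$\pi_i=\big(1+x_i(M_{-i}^*M_{-i})^{-1}x_i^*\big)^{-1}\ge\delta^2/577.$$

Let $\Pi'$ project onto the complement of the range of the last $p-1$ blocks of $M_U$. Its diagonal entries satisfy $\pi_i'\ge\pi_i$. Condition on values of $g^{(2)},\dots,g^{(p)}$ for which all $\pi_i'\ge\delta^2/577$. Choose $\tilde r\in r+\operatorname{range}(U)$ with $U^*\operatorname{diag}(\pi_i')\tilde r=0$, and note that $\|\tilde r\|\ge\rho$. Set

$$M_1=\Pi'\operatorname{diag}(g^{(1)})U,\qquad x=\Pi'\operatorname{diag}(g^{(1)})\tilde r.$$

With expectations over $g^{(1)}$, we have $\mathbb EM_1^*x=0$ and

$$\nu:=\mathbb E\|x\|^2=\sum_j\pi_j'|\tilde r_j|^2\ge\frac{\delta^2\rho^2}{577},\qquad\mathbb E\|M_1^*x\|^2=\sum_{i,j}\|u_i\|^2|\Pi'_{ij}|^2|\tilde r_j|^2\le\frac\nu s.$$

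Put $a=\eta/20$. If $\nu_j$ are the eigenvalues of the covariance of $x$, then

$$\Pr(\|x\|^2\le a\nu)\le e\,\mathbb E\,e^{-\|x\|^2/(a\nu)}=e\prod_j\Big(1+\frac{\nu_j}{a\nu}\Big)^{-1}\le3a.$$

Also $\|M_1^*x\|^2\le\nu/(sa)$ except with probability $a$. Finally, $\sigma_{\min}(M_1)\ge\sigma_{\min}(M_U)$. Outside the exceptional events, (3.1) therefore yields

$$\|R_me_1\|^2\ge\operatorname{dist}(x,\operatorname{range}M_1)^2\ge a\nu-\frac{64\nu}{\delta^2sa}\ge\frac{a\nu}2.\qquad\square$$

**REMARK 3.6.** For Hermitian $A$, the theorems apply to block MINRES. For positive definite $A$, the block CG residual minimizes the $A^{-1}$-norm over the same space. The lower bounds then hold for block CG unchanged, and the upper bounds hold with an extra factor $\kappa(A)^{1/2}$.

## 4. Separated eigenvalues.

When the eigenvalues are not too close, Lemma 3.1 gives an estimate without $\delta$, in terms of the classical quantity (1.2). Put

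$$\gamma=\min\Big\{1,\ \min_{j\ne k}|1-\lambda_j/\lambda_k|\Big\}.$$

**THEOREM 4.1.** *Let $A$ be nonsingular with distinct eigenvalues, and let $R_0$ satisfy (R). Put $L_1=(n\kappa_V\mu/\eta)^C$. With probability at least $1-\eta$,*

$$L_1^{-1}E_{mp}^{1/p}\le\|R_m\|\le L_1\frac{\kappa(A)}{\gamma}E_{mp-1}^{1/p}\qquad(1\le m\le n).$$

*Proof.* Assume $\|R_0\|\le\mu$. We use Lemma 3.1 twice for each $m$, with a Vandermonde matrix $U$. The argument $Y$ is identified with a vector polynomial $f$, so that $u_i^TY=f(\lambda_i)^T$.

*Lower bound.* Assume $E_{mp}>0$, so that $m<n$, and put $\varepsilon=E_{mp}^{1/p}/(19nD)$. On polynomials of degree at most $m$, take

$$Mf=\big((g_i^Tf(\lambda_i))_i,\ \varepsilon f(0)\big).$$

Suppose that $\|R_m\|\le\varepsilon/\kappa_V$. Applying $M$ to the columns of $\Phi_m$ gives a matrix $T$ with blocks $V^{-1}R_m$ and $\varepsilon I$. Hence $\|T\|\le\sqrt2\,\varepsilon$.

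Let $S=\{i\le n:\pi_i\le1/(9n)\}$, and let $J$ have the columns $e_i$, $i\in S$. Then $\|\Pi J\|\le1/3$. Put

$$H=(I-J^*\Pi J)^{-1}J^*T,\qquad\tilde T=T-(I-\Pi)JH.$$

We have $\|H\|\le9\varepsilon/8$ and $J^*\tilde T=0$. Moreover, $\tilde T=M\Psi$ for a $p\times p$ polynomial $\Psi$ of degree at most $m$.

The last $p$ rows show that $\|\Psi(0)-I\|\le3/8$. For $i\in S$ we have $g_i^T\Psi(\lambda_i)=0$, and $g_i\ne0$ almost surely, so $\det\Psi(\lambda_i)=0$. For the other $i\le n$, (3.2) gives

$$\|\Psi(\lambda_i)\|\le3\sqrt n\,D\sqrt{2n}\,\|\tilde T\|\le11nD\varepsilon.$$

The scalar polynomial $\det\Psi(z)/\det\Psi(0)$ has degree at most $mp$. Thus $E_{mp}\le(18nD\varepsilon)^p<E_{mp}$, a contradiction.

*Upper bound.* Put $\sigma=\sigma_{\min}(R_{m-1})$. We first show that

$$\sigma\le2\beta\gamma^{-1}E_{mp-1}^{1/p}.\tag{4.1}$$

Assume $\sigma>0$, and let $Q=R_{m-1}(R_{m-1}^*R_{m-1})^{-1}$. Then $\|Q\|=1/\sigma$, $Q^*R_0=I$, and $Q^*A^kR_0=0$ for $1\le k<m$. The rational function

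$$F(z)=\det\big(Q^*A(A-zI)^{-1}R_0\big)$$

therefore satisfies $F(0)=1$ and $F(z)=O(z^{-mp})$ at infinity. By the Cauchy–Binet formula and the Cauchy–Schwarz inequality,

$$F(z)=\sum_{|S|=p}a_S\prod_{k\in S}\frac{\lambda_k}{\lambda_k-z},\qquad\sum_S|a_S|\le(\beta/\sigma)^p.$$

Let $\psi$ attain $E_{mp-1}$. Since $\psi(z)F(z)/z=O(z^{-2})$, its residues sum to zero. Hence

$$1=\sum_Sa_S\sum_{j\in S}\psi(\lambda_j)\prod_{k\in S\setminus\{j\}}\frac{\lambda_k}{\lambda_k-\lambda_j}\le(\beta/\sigma)^p\,p\,\gamma^{1-p}E_{mp-1},$$

which proves (4.1).

Now take $Mf=(g_i^Tf(\lambda_i))_i$ on polynomials of degree at most $m-1$. Choose a unit vector $y$ with $\|R_{m-1}y\|=\sigma$. Put $f=\Phi_{m-1}y$ and $\varphi=y^*f$, so that $\varphi(0)=1$. By (3.2), $\sqrt{\pi_i}|\varphi(\lambda_i)|\le D\sqrt n\,\kappa_V\sigma$. Therefore $\|\Pi\varphi(\Lambda)\|\le nD\kappa_V\sigma$.

For any unit vector $x\in\mathbb C^p$, there is thus a vector polynomial $h$ of degree at most $m-1$ with

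$$\|\varphi(\Lambda)\Lambda^{-1}Gx-Mh\|\le nD\kappa_V\sigma\beta\|\Lambda^{-1}\|.$$

Multiply by $V\Lambda$, and use the polynomial $\varphi(z)x-zh(z)$ in (1.1). This gives $\|R_m\|\le nD\kappa_V\beta\kappa(A)\sigma$. Together with (4.1), the upper bound follows. □

## 5. Examples.

In this section $A$ is diagonal, $R_0$ is a standard real Gaussian matrix, and $\eta$ is fixed.

**EXAMPLE 5.1.** Let $A=\operatorname{diag}(1,\dots,n)$. The discrete Chebyshev polynomials [15, Section 2.8] give, for $k<n$,

$$\omega_k(1,\dots,1)^{-2}=\sum_{j=0}^k\frac{2j+1}{n}\prod_{l=1}^j\frac{n+l}{n-l}.$$

Since $E_k\le\omega_k(1,\dots,1)\le\sqrt nE_k$, Theorem 4.1 shows that, for $mp=o(n)$,

$$\log\|R_m\|=-(1+o(1))\frac{pm^2}{2n}+O(\log n).$$

Where the first term dominates, $p$ right-hand sides divide the number of iterations by $\sqrt p$.

**EXAMPLE 5.2.** Let $A=A_0\otimes I_d$. Algorithm 2.1 gives equal weights to the $d$ copies of an eigenvalue, and each $\chi_i$ is multiplied by $d$. Hence

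$$\rho_m(s;A)=\sqrt d\,\rho_m(s/d;A_0).$$

Multiplicity $d$ thus divides the effective block size by $d$.

Suppose that the eigenvalues of $A_0$ are the $(n/d)$th roots of unity, and let $m<n/d$. For a constant weight $w_i=c$ we have $\chi_i=cn/m$. Therefore $\rho_m(s)=\sqrt n$ if $ms\le n$, and $\rho_m(s)=0$ otherwise. For $1\ll d\ll p\ll n$, Theorem 3.4 places termination near step $n/p$. In contrast, $E_m=1$ until step $n/d$, while $E_{mp}$ vanishes from step $n/(dp)$ on. Neither $E_m$ nor $E_{mp}^{1/p}$ can replace the model for general spectra.

**EXAMPLE 5.3.** This example shows that some slack is necessary in Theorem 3.4, whichever deterministic model is used. Let $p=2$, $n=2m+1$ and $\lambda_i=1+t^i$ with small $t>0$. Almost surely, $K=(AG,\dots,A^mG)$ has rank $n-1$. Let $K_{-i}$ be $K$ without row $i$. Since the signed minors of $K$ span the complement of its range,

$$\|R_m\|^2=\frac{\det(g^{(1)},K)^2+\det(g^{(2)},K)^2}{\sum_i(\det K_{-i})^2}.$$

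Expand each determinant by Laplace's formula, separating the columns that belong to the two right-hand sides. Each term corresponds to a partition of the rows into two sets, and contains the Vandermonde determinants of both. The Vandermonde determinant of a set $S$ is

$$\pm\,t^{\sum_k\binom{|S\cap\{k,\dots,n\}|}{2}}(1+O(t)).$$

The lowest power of $t$ occurs exactly when every tail $\{k,\dots,n\}$ is split as evenly as possible. This means that consecutive pairs of rows, counted from the last row, are split. Exchanging the two rows of a pair reverses the sign of the term.

Put $d_{ij}=|\det(g_i,g_j)|$. The leading coefficient of $\det(g^{(l)},K)$ then has modulus $|G_{1l}|\prod_{j=1}^md_{2j,2j+1}$. In the denominator, the lowest power occurs for $i=n-2,n-1,n$. Write $d_{i,i+1}=\|g_i\|\|g_{i+1}\|\xi_i$. For a deterministic exponent $\alpha$, we obtain

$$\lim_{t\to0}t^{-\alpha}\|R_m\|=\frac{\|g_{n-2}\|\,d_{n-1,n}}{(d_{n-2,n-1}^2+d_{n-2,n}^2+d_{n-1,n}^2)^{1/2}}\ \prod_{j=1}^{m-1}\frac{\xi_{2j}}{\xi_{2j-1}}.$$

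The distribution of the first factor does not depend on $n$. The $\xi_i$ are independent, and each is the modulus of the sine of a uniform angle.

Choose $t=t_n$ sufficiently small. By the central limit theorem, $(\log\|R_m\|-\alpha\log t_n)/\sqrt n$ tends to a nondegenerate normal distribution. Hence no deterministic quantity predicts $\|R_m\|$ within a factor $e^{o(\sqrt n)}$ with probability bounded away from zero. In particular, (1.3) is false for $\delta=0$ and any quasi-polynomial $L$.

## 6. Conclusion.

For diagonalizable systems with random right-hand sides, the matrix-valued polynomial problem of Block GMRES was reduced to a scalar one. The block size enters only as a bound on the rows of the Simpler GMRES basis. The reduction holds for every spectrum, up to a factor $1+\delta$ in the block size and the factor $L$ of Theorem 3.4 in the residual. The latter can be replaced by a constant for normal matrices and large complex Gaussian blocks. For separated eigenvalues, an explicit estimate with polynomial factors holds at the exact block size.

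We do not know whether $L$ can be made polynomial in $n$ for every $p$ and fixed $\delta$. Restarts, rounding errors and defective matrices are not covered.
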